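# Information Distance and Joint Compression of Hypotheses for Identical Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well compression of independently learned hypotheses can reveal that noisy classification tasks are identical. Suppose that learners for a class of VC dimension $d$ have expected excess error at most $\varepsilon\le 1/30$ and use $Td/\varepsilon^2$ samples each, where $T\ge2$. We show that their worst-case expected information distance is $\Omega(d\sqrt{\lg T/T})$, and that its product with their worst-case expected joint compressed size per task is $\Omega(d^2/T)$. For the class of all functions on $d$ points, learners sharing a random seed match the first bound up to constant factors and an additive constant. They match the whole tradeoff when $T\le d$ and there are many tasks. The lower bounds follow from a sharp, dimension-free entropy inequality for functions of correlated Gaussian vectors.

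## 1. Introduction

Learning several tasks together helps when the tasks are related, so one would like to measure relatedness from data. Juba (Juba, 2006) proposed learning a hypothesis for each task separately and compressing the results. His sample complexity bound scales with $K(\vec h)/n$, the joint compressed size per task of the $n$ hypotheses. He identified the absence of lower bounds as the main gap in his work. He also asked whether pairwise compression distances between hypotheses (Li et al., 2003) reflect the effect of sharing data between tasks.

A basic test of either measure is the case in which sharing data helps most: all the tasks are the same. Suppose we learn a table of $d$ noisy binary labels to excess error $\varepsilon$, using $T$ times the roughly $d/\varepsilon^2$ samples this requires. If the labels are fair coins, majority vote at each point produces two essentially random, independent tables, however large $T$ is. We can do better by comparing each vote with a random threshold common to both learners. The tables then differ in an $O(1/\sqrt T)$ fraction of their entries, and listing these takes about $d\lg T/\sqrt T$ bits. How much better can a learner do?

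Later work sharpened the sufficient condition. Zakerinia et al. (Zakerinia et al., 2025) bound multitask generalization by joint code length, without Juba's requirement of many tasks. Agreement between independent runs has been studied as *replicability* (Impagliazzo et al., 2022). Hopkins et al. (Hopkins et al., 2025) and Zhang (Zhang, 2026) bound the sample cost of making two runs agree on most inputs, or on each fixed input. Their lower bounds do not apply to information distance, since a table and its complement disagree everywhere but are a constant number of bits apart.

The closest lower bound is due to Feldman et al. (Feldman et al., 2026). Using the Gaussian strong data processing inequality, they show that an accurate estimate of $d$ biases retains $\Omega(d/T)$ bits about its sample beyond what the distribution determines. In our setting this gives $\Omega(d/T)$ for both of Juba's measures. We use their family of hard distributions.

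We close the gap between $d/T$ and $d\lg T/\sqrt T$, and find that the two measures conflict. Let $\Delta$ be the expected information distance between hypotheses for identical tasks, and $R_n$ the expected joint compressed size per task, each in the worst case over tasks. For every class of VC dimension $d$, with $\varepsilon\le1/30$ and $T\ge2$, we prove

$$\Delta=\Omega\Big(d\sqrt{\tfrac{\lg T}{T}}\Big),\qquad R_n=\Omega\Big(\frac dT\Big),\qquad \Delta R_n=\Omega\Big(\frac{d^2}{T}\Big).$$

The middle bound is essentially that of Feldman et al.; the other two are new. For the class of all functions on $d$ points, with a shared seed, $T\le d$ and $n$ large, these are the only constraints up to constant factors. In particular, learners with the optimal joint size $O(d/T)$ must, on some task, produce hypotheses at expected distance $\Omega(d)$, the same order as for unrelated tables.

Our main tool is a quantitative Gaussian form of the theorem of Gács and Körner (Gács & Körner, 1973) that correlation does not yield common information. For standard Gaussian vectors $X,Y$ with correlation $1-t$ in any dimension, and any finite-valued $f,g$,

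$$H(f(X)\mid g(Y))+H(g(Y)\mid f(X))\ \ge\ \tfrac15\sqrt{t\ln(1/t)}\;H(f(X)).$$

The order $\sqrt{t\ln(1/t)}$ is optimal as $t\to0$. Strong data processing (Erkip & Cover, 1998) gives only order $t$.

## 2. Preliminaries

We write $\lg$ and $\ln$ for binary and natural logarithms, and $|\cdot|$ for Euclidean length. Entropy and mutual information are in nats. The constants $c,C>0$, and those hidden in asymptotic notation, depend at most on the reference universal machine.

### 2.1. Multitask Learning

A task is a distribution $P$ on $\mathcal X\times\{\pm1\}$, where $\mathcal X$ is finite. A hypothesis is a string naming a function $h:\mathcal X\to\{\pm1\}$, and $\mathrm{er}_P(h)=P[h(x)\ne y]$. Our lower bounds allow any naming convention. Our upper bounds use truth tables.

A learner maps $m$ examples and a random seed $r$ to a hypothesis. The seed is independent of the data and common to all learners. This includes deterministic learners, which ignore it, and learners with private coins, which read disjoint parts of it. A learner is *$\varepsilon$-accurate for $\mathcal H$* if, for every $P$, its output satisfies

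$$\mathbb E\,\mathrm{er}_P(h)\le\min_{h'\in\mathcal H}\mathrm{er}_P(h')+\varepsilon .$$

The output need not lie in $\mathcal H$. When $\mathcal H$ has VC dimension $d\ge1$, we put $T=\varepsilon^2m/d$.

### 2.2. Information Theory

We use the following identity of Guo, Shamai and Verdú (Guo et al., 2005).

**Theorem 1 (I-MMSE).** *Let $V$ be a square-integrable random vector and $G$ an independent standard Gaussian vector. For $\gamma_0\ge0$,*

$$I(V;\sqrt{\gamma_0}\,V+G)=\frac12\int_0^{\gamma_0}\mathbb E\big|V-\mathbb E[V\mid\sqrt\gamma\,V+G]\big|^2\,d\gamma .$$

We also use the triangle inequality $H(A\mid A'')\le H(A\mid A')+H(A'\mid A'')$ and the elementary bound

$$x\ln(1/x)\le x\ln(1/q)+q\qquad(x\ge0,\ q>0).\tag{1}$$

### 2.3. Kolmogorov Complexity

Let $K$ denote prefix complexity. We use the sum form $K(h\mid h')+K(h'\mid h)$ of information distance (Bennett et al., 1998). Run learners $M_1,\dots,M_n$, $n\ge2$, on independent samples from one task $P$, obtaining $h_1,\dots,h_n$. Define

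$$\Delta=\sup_P\max_{i\ne i'}\mathbb E\big[K(h_i\mid h_{i'})+K(h_{i'}\mid h_i)\big],\qquad R_n=\sup_P\frac1n\,\mathbb E\,K(h_1,\dots,h_n).$$

When finite, these expectations are polynomials in the probabilities of $P$. Restricting to computable $P$, as Juba does, therefore changes neither supremum.

The only property of $K$ that our lower bounds use is Kraft's inequality, in the following standard form.

**Claim 1.** *For random strings $h,h'$, we have $\mathbb E\,K(h\mid h')\ge H(h\mid h',r)$. The same holds for any prefix code for $h$ that depends on $h'$ and $r$.*

## 3. Compression Bounds for Identical Tasks

### 3.1. An Inequality for Correlated Gaussians

Let $W$ be standard Brownian motion in $\mathbb R^k$. Put $U_s=W_{1-s}$ for $0\le s\le1$ and $X=U_0$, so that $U_s$ determines $X$ up to noise of variance $s$. For $0<v<1$, let $X^v=U_v+\sqrt v\,G$, with $G$ an independent standard Gaussian. Then $X$ and $X^v$ are standard Gaussian vectors with correlation $1-v$. They are independent and identically distributed given the path $(U_s)_{s\ge v}$.

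Fix $0<t<1$, put $Y=X^t$, and let $f,g$ be measurable functions on $\mathbb R^k$ with finite ranges. Write $A=f(X)$ and

$$\Lambda=H(A\mid g(Y))+H(g(Y)\mid A),\qquad \Gamma=H(A\mid U_t),\qquad D(v)=H(f(X^v)\mid A).$$

Conditional independence gives

$$H(A\mid U_v)=H(f(X^v)\mid U_v,A)\le D(v).\tag{2}$$

We measure what $A$ reveals at scale $s\in(0,1]$ by

$$\psi_s=\mathbb E\Big[\frac{X-U_s}{s}\,\Big|\,A,U_s\Big],\qquad J(s)=\mathbb E|\psi_s|^2\le \frac ks .$$

The plan is to show that a small $D(v)$ forces $J(v)$ to be large compared with its values at all coarser scales. Repeated over many scales, this would make $J$ blow up.

**Lemma 1.** *Let $0\le v<s\le1$. If $F$ is finite-valued and independent of $(U_u)_{u>v}$ given $U_v$, then*

$$I(F;U_s)=\frac12\int_s^1\mathbb E\Big|\mathbb E\Big[\frac{U_v-U_u}{u-v}\,\Big|\,F,U_u\Big]\Big|^2du .$$

*In particular, $I(A;U_s)=\frac12\int_s^1J(u)\,du$.*

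*Proof.* For $v<u<1$, given $(U_v,F)$, a constant multiple of $U_u$ is distributed as $\sqrt\gamma\,U_v$ plus standard Gaussian noise, where $\gamma=\frac1{u-v}-\frac1{1-v}$. We have $I(F;U_s)=I(U_v;U_s)-I(U_v;U_s\mid F)$, and we apply Theorem 1 to both terms. Since $\mathbb E[U_v\mid U_u]=U_u$, the two mean square errors differ by $\mathbb E|\mathbb E[U_v-U_u\mid F,U_u]|^2$. Finally, $d\gamma=-du/(u-v)^2$. The special case is $v=0$, $F=A$. □

**Lemma 2.** *For $0<v<s\le1$, $\mathbb E\langle\psi_s,\psi_v\rangle=J(s)$. Hence $J$ is nonincreasing.*

*Proof.* The mean of a Brownian bridge is linear, so

$$\mathbb E\Big[\frac{X-U_v}{v}\,\Big|\,X,U_s\Big]=\frac{X-U_s}{s}=\mathbb E\Big[\frac{U_v-U_s}{s-v}\,\Big|\,X,U_s\Big].\tag{3}$$

By the Markov property, $\psi_v=\mathbb E[(X-U_v)/v\mid A,U_v,U_s]$. Since $\psi_s$ is a function of $(A,U_s)$,

$$\mathbb E\langle\psi_s,\psi_v\rangle=\mathbb E\langle\psi_s,(X-U_v)/v\rangle=\mathbb E\langle\psi_s,(X-U_s)/s\rangle=J(s).$$

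Cauchy–Schwarz now gives $J(s)\le J(v)$. □

The next lemma is the key step.

**Lemma 3.** *Let $S(v)=\int_v^1J(s)^2ds$. For $0<v<1$, we have $4D(v)J(v)\ge S(v)$.*

*Proof.* If $J(v)=0$, then $S(v)=0$, so assume $J(v)>0$. Let $A'=f(X^v)$. For $s\ge v$, let $\psi_s'$ be the same function of $(A',U_s)$ that $\psi_s$ is of $(A,U_s)$.

Fix $s>v$. Given $(U_v,U_s)$, the variables $A,A'$ are independent, and $\psi_v,\psi_v'$ have mean zero. The cross terms therefore vanish, and Lemma 2 gives

$$\mathbb E\langle\psi_s-\psi_s',\psi_v-\psi_v'\rangle=2J(s),\qquad \mathbb E|\psi_v-\psi_v'|^2=2J(v).$$

By Cauchy–Schwarz,

$$\mathbb E|\psi_s-\psi_s'|^2\ge 2J(s)^2/J(v).\tag{4}$$

Put $\chi_s=\mathbb E[(U_v-U_s)/(s-v)\mid A,A',U_s]$. By (3) and symmetry, $\mathbb E[\chi_s\mid A,U_s]=\psi_s$ and $\mathbb E[\chi_s\mid A',U_s]=\psi'_s$. Thus $\mathbb E|\chi_s-\psi_s|^2$ and $\mathbb E|\chi_s-\psi_s'|^2$ both equal $\mathbb E|\chi_s|^2-J(s)$. With (4), this yields

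$$\mathbb E|\chi_s|^2-J(s)\ge\tfrac14\,\mathbb E|\psi_s-\psi_s'|^2\ge\frac{J(s)^2}{2J(v)} .$$

Apply Lemma 1 to $F=(A,A')$ and to $A$. For every $s>v$,

$$D(v)\ge I(A';U_s\mid A)=\frac12\int_s^1\big(\mathbb E|\chi_u|^2-J(u)\big)\,du\ge\frac{S(s)}{4J(v)} .$$

Let $s$ decrease to $v$. □

To control $D$ at all coarser scales, we apply the rotation argument of Kindler and O'Donnell (Kindler & O'Donnell, 2012) to conditional entropy. A similar chaining of entropies appears in (Makarychev & Makarychev, 2012).

**Lemma 4.** *We have $D(t)\le\Lambda$, and $D(s)\le\frac54\Lambda\sqrt{s/t}$ for $t\le s<1$.*

*Proof.* Take independent standard Gaussian vectors $G_1,G_2,G_3$, and put $X_e=\sum_ie_iG_i$ for unit vectors $e\in\mathbb R^3$. The correlation of $X_e$ and $X_{e'}$ is $\langle e,e'\rangle$. Let $\alpha=\arccos(1-t)$. If $e,e'$ are at angle at most $2\alpha$, some unit vector $w$ is at angle exactly $\alpha$ from both. Hence

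$$H(f(X_{e'})\mid f(X_e))\le H(f(X_{e'})\mid g(X_w))+H(g(X_w)\mid f(X_e))=\Lambda .$$

This gives $D(t)\le\Lambda$.

Now let $\beta=\arccos(1-s)\ge\alpha$. Divide an arc of length $\beta$ into $\lceil\beta/(2\alpha)\rceil\le\beta/\alpha$ equal pieces. The triangle inequality gives $D(s)\le\Lambda\beta/\alpha$. Finally, $\alpha\ge\sqrt{2t}$, $\beta\le\frac\pi2\sqrt s$, and $\pi/(2\sqrt2)<5/4$. □

**Theorem 2.** *For every dimension $k$, every $0<t<1$, and all measurable $f,g$ with finite ranges:*

1. $\Lambda\ge\frac15\sqrt{t\ln(1/t)}\,H(A)$;
2. $\Gamma\ge t\,H(A)$;
3. $\Lambda\Gamma\ge\frac16\,t\,H(A)^2$.

Part 2 is the known strong data processing inequality. We include it because it falls out of the same argument.

*Proof.* Put $L=\ln(1/t)$, $\tau=\sqrt t$ and $\lambda=\frac54\Lambda/\sqrt t$. By Lemma 4, $D(s)\le\lambda\sqrt s$ on $[t,1)$.

We claim that $S(\tau)\le32\lambda^2/L$. We may assume $S(\tau)>0$, in which case Lemma 3 forces $\lambda>0$. On $[t,\tau]$, the function $S$ is Lipschitz and bounded away from zero. By Lemma 3, almost everywhere on this interval,

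$$\Big(\frac1S\Big)'(s)=\frac{J(s)^2}{S(s)^2}\ge\frac1{16D(s)^2}\ge\frac1{16\lambda^2s}.$$

Integrating from $t$ to $\tau$ gives $1/S(\tau)\ge L/(32\lambda^2)$, as claimed.

Lemma 1 and Cauchy–Schwarz now give

$$I(A;U_\tau)\le\tfrac12\sqrt{S(\tau)}\le\sqrt8\,\lambda/\sqrt L .$$

By (2), $H(A\mid U_\tau)\le\lambda e^{-L/4}\le\lambda/\sqrt L$. Adding, we get $H(A)\le4\lambda/\sqrt L=5\Lambda/\sqrt{tL}$. This is part 1.

Next, $H(A)\ge I(A;U_s)$ for every $s>0$, so

$$H(A)\ge\frac12\int_0^1J(s)\,ds\ge\frac{J(1)}2=\frac12\,\mathbb E\big|\mathbb E[X\mid A]\big|^2.\tag{5}$$

Write $I_t=I(A;U_t)=H(A)-\Gamma$. By (5) and Lemma 1, $\Gamma\ge\frac12\int_0^tJ\ge tJ(t)/2$. Also $I_t\le(1-t)J(t)/2$. Thus $I_t\le(1-t)\Gamma/t$, which is part 2.

Finally, Cauchy–Schwarz and Lemmas 3 and 4 give

$$I_t^2\le S(t)/4\le D(t)J(t)\le2\Lambda\Gamma/t .$$

By (2), $\Gamma\le\Lambda$, so $\Gamma\le\sqrt{\Lambda\Gamma}$. Therefore $H(A)\le(\sqrt2+1)\sqrt{\Lambda\Gamma/t}$, which implies part 3. □

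### 3.2. Lower Bounds for Learning

We now show that two runs of accurate learners contain an instance of Theorem 2 with $t$ of order $1/T$ and entropy of order $d$.

Assume $\varepsilon\le1/30$ and $T\ge2$. Identify a set shattered by $\mathcal H$ with $\{1,\dots,d\}$, and put $a=10\varepsilon\le1/3$. Draw $\theta$ from the standard Gaussian distribution on $\mathbb R^d$. In the task $P_\theta$, the input $x$ is uniform on $\{1,\dots,d\}$, and its label is the sign of $a\theta_x$ plus standard Gaussian noise. All $n$ tasks equal $P_\theta$.

We generate the samples as follows. First draw their inputs. Then label the $j$th occurrence of $x$ in sample $i$ with the sign of $Z_{ixj}=a\theta_x+\xi_{ixj}$, where the $\xi_{ixj}$, $j\ge1$, are independent standard Gaussians. Put

$$\ell=\lceil8m/d\rceil,\qquad t=\frac1{1+\ell a^2},\qquad\text{so that}\qquad\frac1{802\,T}\le t\le\frac1{800\,T}.\tag{6}$$

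**Lemma 5.** *Let $M_1,M_2$ be $\varepsilon$-accurate for $\mathcal H$. There are a random variable $\omega$, which includes the seed, and random vectors $U,X,Y$ with the following properties.*

1. *Given $\omega$, the triple $(U,X,Y)$ has the law of $(U_t,X,Y)$ in Section 3.1, in some dimension at most $d$.*
2. *We have $h_1=f_\omega(X)$ and $h_2=g_\omega(Y)$ for functions with finite ranges, and $(\omega,U)$ determines $\theta$.*
3. *We have $H(h_1\mid\omega)\ge d/32$.*

*Proof.* Let $Q$ be the set of points occurring at most $\ell$ times in each of the two samples. It is independent of $\theta$, and Markov's inequality gives $\Pr[x\in Q]\ge3/4$. For $x\in Q$, let $\bar Z_{ix}$ be the average of $Z_{ix1},\dots,Z_{ix\ell}$, and put

$$(U_x,X_x,Y_x)=\frac{(a\theta_x,\ \bar Z_{1x},\ \bar Z_{2x})}{\sqrt{a^2+1/\ell}} .$$

Let $\omega$ consist of:

- the seed and both input sequences;
- the residuals $Z_{ixj}-\bar Z_{ix}$ for $i\in\{1,2\}$, $x\in Q$ and $j\le\ell$;
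- $\theta_x$ and all $Z_{1xj},Z_{2xj}$ for $x\notin Q$.

Given the inputs, the residuals are independent of $\theta$ and the averages. This gives property 1, in dimension $|Q|$. The first sample is a function of $(\omega,X)$ and the second of $(\omega,Y)$. There are finitely many possible samples, and $U=\sqrt{1-t}\,\theta_Q$, so property 2 follows.

Let $\Phi$ be the standard Gaussian distribution function. Since $\mathcal H$ contains a Bayes classifier, the excess error of $h_1$ is

$$\frac1d\sum_x\big(2\Phi(a|\theta_x|)-1\big)\,\mathbf 1[h_1(x)\theta_x<0].$$

By concavity, $2\Phi(u)-1\ge2u/3$ on $[0,1]$. Treating the coordinates with $|\theta_x|>3$ separately, we obtain

$$\frac1d\,\mathbb E\sum_x|\theta_x|\,\mathbf 1[h_1(x)\theta_x<0]\le\frac{3\varepsilon}{2a}+\mathbb E\big[|\theta_1|\,\mathbf 1[|\theta_1|>3]\big]\le0.16 .$$

Consequently,

$$\mathbb E\sum_{x\in Q}h_1(x)\theta_x\ge\Big(\tfrac34\sqrt{2/\pi}-0.32\Big)d\ge d/4 .$$

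Since $\mathbb E[\theta_Q\mid X,\omega]=\sqrt{1-t}\,X$, inequality (5) and Cauchy–Schwarz give

$$H(h_1\mid\omega)\ge\tfrac12\,\mathbb E\big|\mathbb E[\theta_Q\mid h_1,\omega]\big|^2\ge\frac{(d/4)^2}{2d}=\frac d{32}.\qquad\square$$

**Theorem 3.** *Let $\mathcal H$ have VC dimension $d\ge1$. Let $0<\varepsilon\le1/30$, $T=\varepsilon^2m/d\ge2$ and $n\ge2$. Any learners $M_1,\dots,M_n$ that are $\varepsilon$-accurate for $\mathcal H$ satisfy*

$$\Delta\ge c\,d\sqrt{\frac{\lg T}T},\qquad R_n\ge c\,\frac dT,\qquad\Delta R_n\ge c\,\frac{d^2}T .$$

*This remains true if the compressor and decompressor are given the seed.*

*Proof.* Fix $i$ and any $i'\ne i$, and apply Lemma 5 to $M_i,M_{i'}$. Let $\Lambda_\omega,\Gamma_\omega,H_\omega$ be the values of $\Lambda,\Gamma,H(A)$ for $f_\omega,g_\omega$. Then $\mathbb EH_\omega\ge d/32$.

A supremum over tasks is at least the average over $\theta$, and conditioning reduces entropy. So Claim 1 gives $\Delta\ge\mathbb E\Lambda_\omega$. Since $(\omega,U)$ determines $(\theta,r)$, we also have $H(h_i\mid\theta,r)\ge\mathbb E\Gamma_\omega$. Theorem 2 now yields

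$$\Delta\ge\frac d{160}\sqrt{t\ln(1/t)},\qquad H(h_i\mid\theta,r)\ge\frac{td}{32},$$

and, using Cauchy–Schwarz,

$$\Delta\cdot H(h_i\mid\theta,r)\ge\big(\mathbb E\sqrt{\Lambda_\omega\Gamma_\omega}\big)^2\ge\frac t6\Big(\frac d{32}\Big)^2 .$$

The hypotheses are independent given $(\theta,r)$, so Claim 1 gives $nR_n\ge\sum_iH(h_i\mid\theta,r)$. Average the last two bounds over $i$ and use (6). □

### 3.3. Matching Upper Bounds

Our learner rounds the table in blocks of $b$ entries. Larger blocks mean that fewer blocks change between runs, but each change takes longer to describe. Shirani and Pradhan (Shirani & Pradhan, 2019) exploit a similar advantage of finite block lengths in distributed source coding.

Within a block we use exponential weights and correlated sampling, as in replicable learning (Bun et al., 2023). For $\phi\in\mathbb R^b$, let $q_\phi$ be the distribution on $\{\pm1\}^b$ proportional to $e^{\langle z,\phi\rangle}$. Let $E=(E_z)$ be independent exponential variables of mean 1, and put

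$$w(\phi)=\arg\min_z E_z/q_\phi(z).$$

The winner $w(\phi)$ has law $q_\phi$, and the minimum is exponential with mean 1. This is the finite case of the Poisson functional representation (Li & El Gamal, 2018). The agreement probability computed below is also known (Moulton & Jiang, 2018).

**Lemma 6.** *We have $\Pr[w(\phi)\ne w(\phi')]\le|\phi-\phi'|$. If $\phi$ is fixed and $\hat\phi$ is a random vector independent of $E$ with $\mathbb E|\hat\phi-\phi|^2=\sigma^2$, then*

$$H(w(\hat\phi)\mid E)\le\tfrac32\sigma+\tfrac12\sigma^2 .$$

*Proof.* The second derivative of $\ln\cosh$ is at most 1, so $\mathrm{KL}(q_{\phi'}\|q_\phi)\le|\phi-\phi'|^2/2$. By Pinsker's inequality, the total variation distance $\eta$ between $q=q_\phi$ and $q'=q_{\phi'}$ is at most $|\phi-\phi'|/2$. A given $z$ wins both times with probability

$$\Big(\sum_{z'}\max\Big\{\frac{q(z')}{q(z)},\frac{q'(z')}{q'(z)}\Big\}\Big)^{-1}\ge\frac{\min\{q(z),q'(z)\}}{1+\eta}.$$

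Summing over $z$, the winners agree with probability at least $(1-\eta)/(1+\eta)\ge1-2\eta$.

For the second claim we may assume $\sigma>0$. Put $\tau_z=E_z/q_\phi(z)$, $\tau_*=\min_z\tau_z$, $\kappa=1+1/\sigma$ and $\hat w=w(\hat\phi)$. Entropy is at most cross-entropy with the distribution proportional to $(\tau_*/\tau_z)^\kappa$, so

$$H(\hat w\mid E)\le\kappa\,\mathbb E\ln\frac{\tau_{\hat w}}{\tau_*}+\mathbb E\ln\sum_z\Big(\frac{\tau_*}{\tau_z}\Big)^\kappa .$$

Given $\hat\phi$, both $\tau_*$ and $E_{\hat w}/q_{\hat\phi}(\hat w)$ are exponential with mean 1. Hence

$$\mathbb E\ln(\tau_{\hat w}/\tau_*)=\mathbb E\,\mathrm{KL}(q_{\hat\phi}\|q_\phi)\le\sigma^2/2 .$$

Given $\tau_*$ and $w(\phi)$, each losing $\tau_z$ has density at most $q_\phi(z)$ on $(\tau_*,\infty)$. The sum therefore has conditional expectation at most $1+\tau_*/(\kappa-1)$, and its expected logarithm is at most $\sigma$. Add the two terms. □

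**Theorem 4.** *Let $\mathcal H$ be the class of all functions on $\{1,\dots,d\}$, let $T\ge2$, and let $1\le b\le d$ be an integer. There is an $\varepsilon$-accurate learner which, when run on every task with a common seed, satisfies*

$$\Delta\le C\Big(1+\frac{d\,(b+\lg T)}{\sqrt{bT}}\Big),\qquad R_n\le C\Big(\frac d{\sqrt{bT}}+\frac dT+\frac{d\,2^b\lg n}n\Big).$$

*The decompressor does not need the seed.*

*Proof.* Let $\hat\mu_x=\frac1m\sum_jy_j\mathbf 1[x_j=x]$ and $\mu_x=\mathbb E\hat\mu_x$. The variance of $\hat\mu_x$ is at most $P(x)/m$, where $P(x)$ is the marginal probability of $x$. Put $\hat\phi=(d/\varepsilon)\hat\mu$ and $\phi=(d/\varepsilon)\mu$. Split the domain into $B=\lceil d/b\rceil\le2d/b$ consecutive blocks, all but the last of size $b$. On each block, output $w$ applied to the restriction of $\hat\phi$, taking the exponentials from the seed.

*Accuracy.* The excess error is

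$$\frac12\sum_x\big(|\mu_x|-h(x)\mu_x\big)\le\sum_x|\hat\mu_x-\mu_x|+\sum_x|\hat\mu_x|\,\mathbf 1[h(x)\hat\mu_x<0].$$

The first sum has expectation at most $\sqrt{d/m}=\varepsilon/\sqrt T$. Given the sample, the $x$th term of the second has expectation at most $|\hat\mu_x|e^{-2|\hat\phi_x|}\le\varepsilon/(2ed)$. The total is at most $(1/\sqrt2+1/(2e))\varepsilon<\varepsilon$.

Let $\sigma_j^2$ be the expected squared length of $\hat\phi-\phi$ on block $j$. Then

$$\sum_j\sigma_j^2\le\frac dT,\qquad\sum_j\sigma_j\le\sqrt{\frac{Bd}T}\le d\sqrt{\frac2{bT}}.\tag{7}$$

*Distance.* Let $N$ be the number of blocks on which two runs differ. By Lemma 6 and (7),

$$\mathbb EN\le\sqrt2\sum_j\sigma_j\le\nu,\qquad\text{where }\nu=2d/\sqrt{bT}.$$

If $N=0$, either table is described from the other in $O(1)$ bits. Otherwise we give $b$, $N$, the gaps between the differing blocks, and their new contents, using self-delimiting codes. By concavity of the logarithm, this takes $O(Nb+N\ln(B/N))$ bits. By (1),

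$$N\ln(B/N)\le N\ln(B/\nu)+\nu ,$$

and $B/\nu\le\sqrt T$. The expected length is therefore $O(1+\nu(b+\lg T))$.

*Joint size.* For each block, state how many of the $n$ hypotheses take each possible value. Then give the index of the actual sequence among those with these counts. This takes $O(2^b\lg n)$ bits plus $n$ times the block's empirical entropy in bits.

Given the seed, the hypotheses are independent and identically distributed. By concavity and Lemma 6, the expected empirical entropy of block $j$ is $O(\sigma_j+\sigma_j^2)$. Sum over blocks using (7), and add $O(\lg d+\lg n)$ bits for $d,b,n$. □

**Corollary 1.** *Let $\mathcal H$ be the class of all functions on $d$ points, with $\varepsilon\le1/30$ and $T\ge2$, and allow a shared seed.*

1. *The optimal $\Delta$ among $\varepsilon$-accurate learners is $\Theta\big(1+d\sqrt{\lg T/T}\big)$.*
2. *Suppose also that $T\le d$. If $\delta\ge\sqrt{\lg T/T}$, $\rho\ge1/T$ and $\delta\rho\ge1/T$, then some $\varepsilon$-accurate learner has $\Delta=O(\delta d)$ and $R_n=O(\rho d)$ for all sufficiently large $n$. These three conditions are necessary up to constant factors.*

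*Proof.* The lower bounds follow from Theorem 3 and $K\ge1$.

For part 1, take $b=\min\{d,\lceil\lg T\rceil\}$ in Theorem 4. If $d<\lceil\lg T\rceil$, the resulting bound is $O(1+(\lg T)^{3/2}/\sqrt T)=O(1)$. Otherwise it has the claimed order directly.

For part 2, take $b=\lceil T\min\{\delta^2,1\}\rceil$, which lies between $\lg T$ and $d$. Then $\Delta=O(1+\delta d)=O(\delta d)$. For large $n$, we have $R_n=O(d/(\delta T)+d/T)=O(\rho d)$. □

A single block also shows that the Gaussian inequality is sharp.

**Corollary 2.** *For $0<t\le1/2$, there is a function $f=g$ in dimension $k=\lceil\lg(1/t)\rceil$ with $H(A)>0$ and $\Lambda\le C\sqrt{t\ln(1/t)}\,H(A)$.*

*Proof.* Consider the random function $f=w$ on $\mathbb R^k$. Since $E$ is independent of $X$,

$$H(w(X)\mid E)\ge I(w(X);X)=c_0k .$$

Here $c_0>0$ is the mutual information between one Gaussian coordinate and its sampled sign. By Lemma 6, $p=\Pr[w(X)\ne w(Y)]\le\sqrt{2tk}$. Fano's inequality and (1) with $q=\sqrt t$ bound the average of $\Lambda$ over $E$ by

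$$2\big(pk\ln2+p+p\ln(1/p)\big)=O(k\sqrt{tk}).$$

So, for $C$ large enough, $\Lambda-C\sqrt{t\ln(1/t)}\,H(A)$ has negative average over $E$. Fix an $E$ for which it is negative. □

## 4. Discussion

We have determined how close independently learned hypotheses for identical tasks can be, for the class of all functions on $d$ points. For small $\delta$ and $d$ large compared with $1/\delta$, bringing the distance below $\delta d$ takes $\Theta\big(d\lg(1/\delta)/(\varepsilon\delta)^2\big)$ samples per task. Bringing the joint size of many hypotheses below $\delta d$ per task takes only $\Theta(d/(\varepsilon^2\delta))$. Both exceed the cost of learning each task alone. Moreover, no learner is optimal for both measures once $T$ is large. This bears on Juba's question about pairwise distances: for the learners whose hypotheses compress best in groups, a distance of order $d$ is compatible with the tasks being identical.

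The lower bounds apply to every class of VC dimension $d$ and to every compressor. The upper bounds are narrower, since they concern one class for each $d$ and use a shared seed. If tasks are drawn from a prior, Markov's inequality lets us fix the seed, for any given $n$. The result is a deterministic learner whose average excess error, distance and joint size are at most four times the stated bounds. We do not know whether a deterministic learner can achieve these rates on every task.

Our hard tasks have noisy labels, so the noise-free case remains open. We have also not determined the optimal joint size for every intermediate number of tasks, or the best constant in Theorem 2.
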